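\documentclass[12pt,american]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{babel}
\usepackage{mathtools}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}

\title{The exact order of multivariate Erlang mixture approximation, uniformly in the dimension}
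\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the error of the standard Erlang mixture approximation with common rate $n$, that is, of the tensor Szász--Mirakjan--Kantorovich operator, for every $n$ and every $f\in L^{p}(\R_{+}^{d})$. For $1<p<\infty$, the error is bounded above and below by the error of Gaussian smoothing, at scale $n^{-1/2}$, of the function $f(|v_{1}|^{2},\dots,|v_{d}|^{2})$ on $\mathbb{C}^{d}$. The constants depend on $p$ alone, and not on the dimension. For $p=1$, the ratio of the two errors lies between $cd^{-1/2}$ and $Cd^{1/4}$, and both powers of $d$ are attained by probability densities. Consequences include a characterization of every algebraic rate, the saturation class, and a dimension-free total variation bound in terms of a Fisher information. The proofs use two structural facts: the operator is the adjoint of a composition operator on a Hardy space, and its $N$th iterate produces Erlang mixtures with rate at most $2n/N$.
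\end{abstract}

\noindent\textbf{Keywords:} multivariate Erlang mixtures; Szász--Mirakjan--Kantorovich operator; strong converse inequality; dimension-free estimates; total variation; saturation.

\section{Introduction}

Erlang mixtures with a common rate are a standard model for dependent insurance losses, because aggregate distributions and many risk measures can be computed from them in closed form \cite{LeeLin2012,WillmotWoo2015}. Their use for general loss distributions rests on one construction, found in \cite{Tijms2003} for a single risk and in \cite{LeeLin2012} for $d$ risks. The orthant is cut into cubes of side $1/n$, and the mass of each cube is assigned to a product of Erlang densities with rate $n$. A density $f$ is thereby replaced by
\begin{equation}
(\K_{n}f)(x)=\sum_{k\in\N_{0}^{d}}\Bigl(\int_{(k+[0,1)^{d})/n}f(y)\dd y\Bigr)\prod_{j=1}^{d}n\,b_{k_{j}}(nx_{j}),\qquad b_{i}(u)=e^{-u}\frac{u^{i}}{i!}.\label{eq:K}
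\end{equation}

Nguyen \cite{Nguyen2026} identified \eqref{eq:K} with the tensor product of Szász--Mirakjan--Kantorovich operators, and deduced that $\K_{n}f\to f$ in $L^{p}$ for $1\le p<\infty$. Under a pointwise Hölder condition of order $\alpha\le1$, he obtained an error of order $(1+d/3)^{\alpha/2}n^{-\alpha/2}$. Remark~4.7 of that paper observes that this falls short of Totik's univariate characterization and saturation theorems \cite{Totik1983,Totik1985}, and leaves a sharp multivariate theorem open.

Such a theorem has to account for three things: the target $f$, the rate $n$, and the dimension $d$. The dimension is the number of risks in the portfolio and may be large. The usual passage from one variable to several bounds the error by the sum of the $d$ coordinatewise errors. This gives no lower bound, and it loses a factor of order $d$ already for product functions.

Our main result is sharp in all three respects. Put $f^{\sharp}(v)=f(|v_{1}|^{2},\dots,|v_{d}|^{2})$ for $v\in\mathbb{C}^{d}$, and let $\Omega(f,t)_{p}$ be the largest $L^{p}$ error made by applying the Gaussian smoothing $e^{s\Delta/4}$ to $f^{\sharp}$ for a time $s\le t$. We prove that, for $1<p<\infty$,
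\begin{equation}
C_{p}^{-1}\,\Omega(f,1/n)_{p}\le\|\K_{n}f-f\|_{p}\le C_{p}\,\Omega(f,1/n)_{p}\label{eq:intro-p}
\end{equation}
for all $d$, all $n$ and all $f\in L^{p}(\R_{+}^{d})$, where $C_{p}$ depends only on $p$. Our second result concerns total variation, where the dimension does enter:
\begin{equation}
c\,d^{-1/2}\,\Omega(f,1/n)_{1}\le\|\K_{n}f-f\|_{1}\le C\,d^{1/4}\,\Omega(f,1/n)_{1}.\label{eq:intro-1}
\end{equation}
Neither exponent can be improved.

In the terminology of Ditzian and Ivanov \cite{DitzianIvanov1993}, the lower bounds are strong converse inequalities of type~A: the error at a single value of $n$ controls the smoothness of $f$ at the corresponding scale. The classical inverse theorems \cite{DitzianTotik1987} need the whole sequence of errors. Univariate inequalities of type~A are due to Totik \cite{Totik1994} and Knoop and Zhou \cite{KnoopZhou1994} for operators of Bernstein type, and to Gonska and Zhou \cite{GonskaZhou1995} for Kantorovich polynomials. In several variables, strong converse inequalities are known for Bernstein--Durrmeyer operators \cite{ChenDitzianIvanov1993}, which are self-adjoint and commute with a differential operator. They are also known for sampling operators of Kantorovich type, which have a translation structure \cite{Kolomoitsev2026,KolomoitsevSkopina2020}. The operator $\K_{n}$ is not self-adjoint, does not commute with its limiting differential operator, and has no translation structure. To our knowledge, \eqref{eq:intro-p} and \eqref{eq:intro-1} are new for each $d\ge2$, and no dimension-free two-sided estimate was previously available for a Kantorovich operator.

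The proof of \eqref{eq:intro-p} starts from the fact that $\K_{n}$ maps exponential densities to exponential densities. With a theorem of Elliott and Jury \cite{ElliottJury2012}, this places the iterates of $\K_{n}$ and the Gaussian smoothing operators in one holomorphic family of contractions of $L^{2}$. Tensor powers of contractions are contractions, so Cauchy's estimates for this family do not involve $d$. Pisier \cite{Pisier1982} used holomorphy of tensor powers in a similar spirit. We then pass from $L^{2}$ to $L^{p}$ by interpolation and Marchaud's identity. For \eqref{eq:intro-1} we use a different fact: the iterates of $\K_{n}$ produce Erlang mixtures with smaller and smaller rates. The use of iterates for converse inequalities comes from \cite{DitzianIvanov1993,KnoopZhou1994}, and a probabilistic version appears in \cite{AdellSanguesa1999}. The relation between critical branching processes and the limiting diffusion goes back to Feller \cite{Feller1951}.

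Section~\ref{sec:notation} fixes notation and states the structural facts. Section~\ref{sec:lp} contains the dimension-free theorem, Section~\ref{sec:tv} treats total variation, and Section~\ref{sec:rates} derives convergence rates. The proofs are in Section~\ref{sec:proofs}.

\section{Notation and technical preliminaries}\label{sec:notation}

We write $\N=\{1,2,\dots\}$, $\N_{0}=\N\cup\{0\}$ and $\R_{+}=[0,\infty)$. Functions may be complex valued, and $\|\cdot\|_{p}$ denotes both the norm of $L^{p}$ and the operator norm on $L^{p}$. The positive constants $c$ and $C$ may change from line to line. They depend only on their subscripts unless we say otherwise.

The Erlang density with shape $k+1$ and rate $\beta$ is $\beta b_{k}(\beta x)$. An \emph{Erlang mixture with rate $\beta$} is a finite or countable convex combination of products of $d$ such densities. The operator \eqref{eq:K} has a nonnegative kernel that integrates to one in each of its two arguments. It is therefore a contraction of $L^{p}(\R_{+}^{d})$ for $1\le p\le\infty$.

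Give $\mathbb{C}^{d}=\R^{2d}$ the measure $\pi^{-d}\dd v$. Then $f\mapsto f^{\sharp}$ is an isometry from $L^{p}(\R_{+}^{d})$ onto the $L^{p}$ functions that are invariant under rotation of each complex coordinate. The heat semigroup preserves these functions, so we may define $P_{t}$ by $(P_{t}f)^{\sharp}=e^{t\Delta/4}f^{\sharp}$. Explicitly,
\begin{equation}
(P_{t}f)(x)=\E f\bigl(|\sqrt{x_{1}}+\sqrt{t}\,\eta_{1}|^{2},\dots,|\sqrt{x_{d}}+\sqrt{t}\,\eta_{d}|^{2}\bigr),\label{eq:P}
\end{equation}
where the $\eta_{j}$ are independent standard complex Gaussian variables with $\E|\eta_{j}|^{2}=1$. The kernel of $P_{t}$ is $\prod_{j}p_{t}(x_{j},y_{j})$, where
\begin{equation}
p_{t}(x,y)=\frac{1}{t}e^{-(x+y)/t}I_{0}\Bigl(\frac{2\sqrt{xy}}{t}\Bigr)=\frac{1}{t}\sum_{k=0}^{\infty}b_{k}(x/t)\,b_{k}(y/t)\label{eq:kernel}
\end{equation}
and $I_{0}$ is the modified Bessel function. For $d=1$ this is the modified Szász operator of Mazhar and Totik \cite{MazharTotik1985}. For $1\le p<\infty$, the family $(P_{t})$ is a strongly continuous contraction semigroup on $L^{p}$. Its generator $L$ corresponds to $\Delta/4$, and acts on smooth functions by
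\[
L=\sum_{j=1}^{d}\partial_{j}\,x_{j}\,\partial_{j}.
\]

\begin{definition}
For $m\in\N$, $t>0$ and $f\in L^{p}(\R_{+}^{d})$, let
\[
\Omega_{m}(f,t)_{p}=\sup_{0\le s\le t}\|(I-P_{s})^{m}f\|_{p},\qquad\Omega=\Omega_{1}.
\]
\end{definition}

For every $g$ in the domain of $L$,
\begin{equation}
\Omega(f,t)_{p}\le2\|f-g\|_{p}+t\|Lg\|_{p}.\label{eq:Kfunctional}
\end{equation}
Conversely, $g=t^{-1}\int_{0}^{t}P_{s}f\dd s$ satisfies $\|f-g\|_{p}+t\|Lg\|_{p}\le2\Omega(f,t)_{p}$. Thus $\Omega$ equals the $K$-functional of $L$ up to a factor of two.

The dilation $f\mapsto f(\cdot/n)$ conjugates $\K_{n}$ to $\K_{1}$ and $P_{t/n}$ to $P_{t}$. It is therefore enough to prove our inequalities for $n=1$, and in every dimension we write
\[
T=\K_{1},\qquad S=P_{1/2}.
\]
Let $\HH=\{w\in\mathbb{C}:\re w>0\}$, and put $e_{w}(x)=w^{-1}e^{-x/w}$ for $w\in\HH$. For real $w$, this is the exponential density with mean $w$. By uniqueness of Laplace transforms, the functions $e_{w}$ with $w>0$ span a dense subspace of $L^{p}(\R_{+})$ for $1\le p<\infty$.

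\begin{proposition}[Action on exponential densities]\label{prop:exp}
Let $d=1$ and $w\in\HH$. Then $P_{t}e_{w}=e_{w+t}$ and $Te_{w}=e_{\Phi(w)}$, where
\begin{equation}
\Phi(w)=\frac{1}{1-e^{-1/w}}=w+\frac{1}{2}+\rho(w),\qquad\rho(w)=\sum_{k=1}^{\infty}\frac{2}{w^{-1}+4\pi^{2}k^{2}w}.\label{eq:Phi}
\end{equation}
Moreover, $\re\rho(w)>0$ and $|\rho(w)|\le1/(12\re w)$. For real $w\ge1$, we have $\rho(w)\ge1/(13w)$.
\end{proposition}

The next lemma is the upper bound of \cite{ElliottJury2012} for composition operators on the Hardy space of a half-plane, written for the adjoint operators. We include its short proof.

\begin{lemma}[A family of contractions]\label{lem:contraction}
Let $\Psi$ be holomorphic on $\HH$ with $\re(\Psi(w)-w)\ge0$. For every $d$, there is a unique contraction $U_{\Psi}$ of $L^{2}(\R_{+}^{d})$ such that
\[
U_{\Psi}(e_{w_{1}}\otimes\dots\otimes e_{w_{d}})=e_{\Psi(w_{1})}\otimes\dots\otimes e_{\Psi(w_{d})}\qquad(w_{1},\dots,w_{d}\in\HH).
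\]
\end{lemma}

\begin{proposition}[Iteration lowers the Erlang rate]\label{prop:iterates}
Let $d=1$ and $N\in\N$. There are a number $\beta_{N}\in[1/N,2/N]$ and measurable weights $a_{k}(y)=a_{k,N}(y)\ge0$ with $\sum_{k\ge0}a_{k}(y)=1$ such that
\begin{equation}
(T^{N}f)(x)=\int_{0}^{\infty}\gamma_{N,y}(x)f(y)\dd y,\qquad\gamma_{N,y}(x)=\sum_{k=0}^{\infty}a_{k}(y)\,\beta_{N}b_{k}(\beta_{N}x),\label{eq:iterates}
\end{equation}
for all $f\in L^{1}(\R_{+})$. If $N\ge2$, then $a_{0}(y)>0$ and
\begin{equation}
a_{1}(y)\log\frac{1}{a_{0}(y)}\le C\qquad(y\ge0).\label{eq:a0a1}
\end{equation}
\end{proposition}

\section{Dimension-free approximation theorems}\label{sec:lp}

The case $m=1$ of the following theorem is \eqref{eq:intro-p}.

\begin{theorem}[Dimension-free two-sided estimate]\label{thm:lp}
Let $1<p<\infty$ and $m\in\N$. There is a constant $C_{p,m}$ such that, for all $d,n\in\N$ and all $f\in L^{p}(\R_{+}^{d})$,
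\[
C_{p,m}^{-1}\,\Omega_{m}(f,1/n)_{p}\le\|(I-\K_{n})^{m}f\|_{p}\le C_{p,m}\,\Omega_{m}(f,1/n)_{p}.
\]
\end{theorem}

\begin{remark}[Finite and signed mixtures]\label{rem:finite}
If $f\in L^{p}$ is a probability density and $1\le p<\infty$, then $\K_{n}f$ is an $L^{p}$ limit of finite Erlang mixtures with the same rate $n$ \cite[proof of Theorem~3.5]{Nguyen2026}. Our upper bounds for $\|\K_{n}f-f\|_{p}$ are therefore also achieved by finite mixtures, once the constant is doubled. For $m\ge2$, the function $f-(I-\K_{n})^{m}f$ lies in the range of $\K_{n}$. The theorem then gives the exact order of approximation by this signed combination of Erlang densities with rate $n$.
\end{remark}

Applied to $\sqrt{f}$, the theorem controls the probabilities of all events at once. For a probability density $f$, let $\mathcal{I}(f)=\|\nabla\sqrt{f^{\sharp}}\|_{2}^{2}$ if $\sqrt{f^{\sharp}}\in W^{1,2}(\R^{2d})$, and let $\mathcal{I}(f)=\infty$ otherwise. For smooth positive $f$, this is the weighted Fisher information
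\[
\mathcal{I}(f)=\int_{\R_{+}^{d}}\sum_{j=1}^{d}x_{j}\frac{(\partial_{j}f)^{2}}{f}\dd x.
\]

\begin{corollary}[Dimension-free total variation bound]\label{cor:fisher}
There is an absolute constant $C$ such that, for all $d,n\in\N$ and every probability density $f$ on $\R_{+}^{d}$,
\[
\|\K_{n}f-f\|_{1}\le C\,\Omega(\sqrt{f},1/n)_{2}\le C\sqrt{\mathcal{I}(f)/n}.
\]
\end{corollary}

\section{Sharp dependence on the dimension in total variation}\label{sec:tv}

The two-sided estimate remains true for $p=1$, with constants that grow with $d$.

\begin{theorem}[Two-sided estimate in $L^{1}$]\label{thm:l1}
There are absolute constants $c,C>0$ such that, for all $d,n\in\N$ and all $f\in L^{1}(\R_{+}^{d})$,
\[
c\,d^{-1/2}\,\Omega(f,1/n)_{1}\le\|\K_{n}f-f\|_{1}\le C\,d^{1/4}\,\Omega(f,1/n)_{1}.
\]
\end{theorem}

\begin{theorem}[Both exponents are optimal]\label{thm:sharp}
There are absolute constants $C$ and $d_{0}$ with the following property. For all $d\ge d_{0}$ and $n\in\N$, there are probability densities $f_{1}$ and $f_{2}$ on $\R_{+}^{d}$ such that
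\begin{align*}
\Omega(f_{1},1/n)_{1}&\ge1, & \|\K_{n}f_{1}-f_{1}\|_{1}&\le Cd^{-1/2},\\
\|\K_{n}f_{2}-f_{2}\|_{1}&\ge1, & \Omega(f_{2},1/n)_{1}&\le Cd^{-1/4}.
\end{align*}
Both densities are mixtures of products of exponential densities.
\end{theorem}

In particular, each of the two inequalities in Theorem~\ref{thm:lp} fails for $p=m=1$.

\section{Convergence rates in scale}\label{sec:rates}

For $0<\alpha<2$, the Besov space $B_{p,\infty}^{\alpha}(\R^{2d})$ consists of the functions $F\in L^{p}$ with $\|F(\cdot+h)-2F+F(\cdot-h)\|_{p}=O(|h|^{\alpha})$.

\begin{corollary}[Rates and saturation]\label{cor:rates}
Let $d\in\N$, $1\le p<\infty$ and $f\in L^{p}(\R_{+}^{d})$.
\begin{enumerate}
\item[(i)] For $0<\alpha<2$, we have $\|\K_{n}f-f\|_{p}=O(n^{-\alpha/2})$ if and only if $f^{\sharp}\in B_{p,\infty}^{\alpha}(\R^{2d})$.
\item[(ii)] For $p>1$, we have $\|\K_{n}f-f\|_{p}=O(1/n)$ if and only if $f^{\sharp}\in W^{2,p}(\R^{2d})$. For $p=1$, this rate holds if and only if the distribution $\Delta f^{\sharp}$ is a measure of finite total variation.
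\item[(iii)] If $f\ne0$, then $\inf_{n}n\|\K_{n}f-f\|_{p}>0$.
\end{enumerate}
\end{corollary}

The weights in \eqref{eq:K} are only one possible choice. Below the saturation order, however, no other choice improves the exponent for any density. Let $\mathcal{E}_{n}(f)$ be the $L^{1}$ distance from $f$ to the set of all finite Erlang mixtures with rate $n$.

\begin{corollary}[Optimized weights]\label{cor:best}
Let $f$ be a probability density on $\R_{+}^{d}$. Then $\mathcal{E}_{n}(f)\le\|\K_{n}f-f\|_{1}$. Conversely, if $\mathcal{E}_{n}(f)=O(n^{-a})$ for some $0<a\le1$, then $\|\K_{n}f-f\|_{1}=O(n^{-a'})$ for every $a'<a$.
\end{corollary}

\section{Proofs and technical results}\label{sec:proofs}

\subsection{Exponential densities and iterates}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
The function $e_{w}^{\sharp}(v)=w^{-1}e^{-|v|^{2}/w}$ is the kernel of $e^{w\Delta/4}$, so $P_{t}e_{w}=e_{w+t}$. With $\lambda=1/w$,
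\[
(Te_{w})(x)=\sum_{k=0}^{\infty}(1-e^{-\lambda})e^{-\lambda k}b_{k}(x)=(1-e^{-\lambda})e^{-(1-e^{-\lambda})x}=e_{\Phi(w)}(x).
\]
Since $\Phi(w)=\frac12+\frac12\coth\frac{1}{2w}$, formula \eqref{eq:Phi} is the partial fraction expansion of $\coth$. The $k$th denominator has real part greater than $4\pi^{2}k^{2}\re w$, which gives the first two bounds on $\rho$. For real $w\ge1$ we have $w^{-1}\le w$, so $\rho(w)\ge\rho(1)/w$. Finally, $\rho(1)=(1-e^{-1})^{-1}-3/2>1/13$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $d=1$ and $h(w)=\Psi(w)-w$. Direct integration gives $\langle e_{w},e_{z}\rangle=1/(w+\bar{z})$. Hence
\[
\langle e_{w},e_{z}\rangle-\langle e_{\Psi(w)},e_{\Psi(z)}\rangle=\frac{h(w)+\overline{h(z)}}{w+\bar{z}}\;\langle e_{\Psi(w)},e_{\Psi(z)}\rangle.
\]
Because $h$ is holomorphic with $\re h\ge0$, the first factor on the right is a positive semidefinite kernel, by Pick's theorem. The second factor is a Gram kernel. By Schur's product theorem, the left side is positive semidefinite. Thus $\|\sum_{i}c_{i}e_{\Psi(w_{i})}\|_{2}\le\|\sum_{i}c_{i}e_{w_{i}}\|_{2}$ for all finite sums, and density gives the result for $d=1$. For general $d$, take the $d$th tensor power.
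\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iterates}]
Let $\phi_{N}$ be the $N$th iterate of $\phi(\lambda)=1-e^{-\lambda}$. Consider a Galton--Watson process with one ancestor and Poisson$(1)$ offspring, and let $\nu_{N}(i)$, for $i\in\N$, be the probability that generation $N-1$ has size $i$. Iterating the offspring generating function gives
\[
\phi_{N}(\lambda)=\sum_{i\ge1}(1-e^{-\lambda i})\,\nu_{N}(i).
\]
Put $\beta_{N}=\nu_{N}(\N)=\phi_{N}(\infty)$. Then $\beta_{1}=1$ and $1/\beta_{N+1}=\Phi(1/\beta_{N})$. Since $1/2\le\Phi(w)-w\le7/12$ for $w\ge1$, we have $\beta_{N}\in[1/N,2/N]$. Also $\phi_{N}(\lambda)=\lambda-N\lambda^{2}/2+O(\lambda^{3})$ as $\lambda\to0$, so
\begin{equation}
\sum_{i}i\,\nu_{N}(i)=1,\qquad\sum_{i}i^{2}\nu_{N}(i)=N.\label{eq:moments}
\end{equation}

Let $0=W_{0}<W_{1}<\cdots$ be a random walk with step distribution $\nu_{N}/\beta_{N}$, and define
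\[
a_{k}(y)=\Prob(W_{k}\le y<W_{k+1}).
\]
For $\lambda>0$, put $q=\E e^{-\lambda W_{1}}=1-\phi_{N}(\lambda)/\beta_{N}$. Then $\int a_{k}(y)\lambda e^{-\lambda y}\dd y=q^{k}(1-q)$. For $f=e_{1/\lambda}$, the integral in \eqref{eq:iterates} is therefore
\[
\beta_{N}(1-q)e^{-\beta_{N}(1-q)x}=\phi_{N}(\lambda)e^{-\phi_{N}(\lambda)x}.
\]
This equals $(T^{N}f)(x)$ by Proposition~\ref{prop:exp}. Both sides of \eqref{eq:iterates} are bounded operators on $L^{1}$, so they agree.

We turn to \eqref{eq:a0a1}. By Markov's inequality and \eqref{eq:moments},
\begin{equation}
a_{1}(y)\le\Prob(W_{2}>y)\le\min\{1,\,2\Prob(W_{1}>y/2)\}\le\min\{1,\,8N^{2}/y^{2}\}.\label{eq:a1}
\end{equation}
For every $M\in\N$ we have $\sum_{i<M/4}i\,\nu_{M}(i)\le M\beta_{M}/4\le1/2$. The Cauchy--Schwarz inequality and \eqref{eq:moments} then give $\nu_{M}([M/4,\infty))\ge1/(4M)$.

Now take $M=\lceil N/2\rceil$ and $M'=\lfloor N/2\rfloor\ge N/3$. The identity $\phi_{N}=\phi_{M}\circ\phi_{M'}$ says that
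\[
\nu_{N}(B)=\sum_{i\ge1}\nu_{M}(i)\,\Prob(Z_{i}\in B)\qquad(B\subset\N),
\]
where $Z_{i}$ is compound Poisson with jump measure $i\nu_{M'}$. If $i\ge M/4$, the number of jumps of $Z_{i}$ of size at least $M'/4$ is Poisson with mean at least $1/16$. If there are at least $r=\lfloor4y/M'\rfloor+1$ such jumps, then $Z_{i}>y$. Consequently,
\[
a_{0}(y)=\frac{\nu_{N}((y,\infty))}{\beta_{N}}\ge\frac{N}{2}\cdot\frac{1}{4M}\,b_{r}(1/16)\ge\frac{1}{8}\,b_{r}(1/16).
\]
Hence $\log(1/a_{0}(y))\le Cr^{2}\le C(1+y/N)^{2}$. Multiplying by \eqref{eq:a1} proves \eqref{eq:a0a1}.
\end{proof}

\subsection{Proofs of the dimension-free results}

The first lemma reduces both halves of Theorem~\ref{thm:lp} to decay estimates along iterates.

\begin{lemma}[Summation along iterates]\label{lem:sum}
Let $V$ and $E$ be bounded operators on a Banach space, let $m\in\N$, and suppose that
\[
A=\sum_{N=0}^{\infty}\binom{N+m-1}{m-1}\|EV^{N}\|<\infty.
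\]
Then $\|Ef\|\le A\|(I-V)^{m}f\|$ for every $f$.
\end{lemma}

\begin{proof}
The operator $B=\sum_{N}\binom{N+m-1}{m-1}EV^{N}$ has norm at most $A$. Its coefficients are those of the power series of $(1-z)^{-m}$. Rearranging absolutely convergent series therefore gives $B(I-V)^{m}=E$.
\end{proof}

We shall apply the lemma with $V\in\{S,T\}$ and with
\[
E_{m,s}=(I-P_{s})^{m}-(2s)^{m}(I-T)^{m},\qquad0\le s\le1.
\]

\begin{lemma}[Estimates in $L^{2}$]\label{lem:l2}
Let $V\in\{S,T\}$, $0\le s\le1$ and $m,N\in\N$. In every dimension,
\begin{align}
\|(I-T)^{m}V^{N}\|_{2}+\|(I-P_{s})^{m}V^{N}\|_{2}&\le C_{m}N^{-m},\label{eq:l2a}\\
\|E_{m,s}V^{N}\|_{2}&\le C_{m}N^{-m-1}.\label{eq:l2b}
\end{align}
\end{lemma}

\begin{proof}
Put $t=N/2$. Since $T$, $P_{s}$ and $V$ are contractions, we may assume that $t$ exceeds any given constant depending on $m$. By Proposition~\ref{prop:exp}, $V^{N}=U_{\Psi}$, where $\Psi$ is either $w\mapsto w+t$ or the $N$th iterate of $\Phi$. In both cases
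\begin{equation}
\re(\Psi(w)-w)\ge t\qquad(w\in\HH).\label{eq:room}
\end{equation}

Define $\rho_{1}=\rho$ and $\rho_{j+1}=\rho_{j}\circ\Phi-\rho_{j}$. We claim that
\begin{equation}
|\rho_{j}(w)|\le C_{j}(\re w)^{-j}\qquad(\re w\ge2^{j-1}).\label{eq:rhoj}
\end{equation}
The case $j=1$ is in Proposition~\ref{prop:exp}. If \eqref{eq:rhoj} holds for $j$, Cauchy's estimate gives $|\rho_{j}'(w)|\le C_{j}(\re w)^{-j-1}$ for $\re w\ge2^{j}$. For such $w$, the segment from $w$ to $\Phi(w)$ has length at most one, and its points have real part at least $\re w$. This proves \eqref{eq:rhoj} for $j+1$. Induction on $k$, using Pascal's rule, also gives
\begin{equation}
\Phi^{\circ k}(w)=w+\frac{k}{2}+\sum_{j=1}^{k}\binom{k}{j}\rho_{j}(w).\label{eq:newton}
\end{equation}

We now replace $k$ by a complex variable. For $z,\zeta\in\mathbb{C}$, put
\[
\Psi_{z,\zeta}=\Psi+\frac{z}{2}+\zeta\sum_{j=1}^{m}\binom{z}{j}\,\rho_{j}\circ\Psi.
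\]
If $t\ge2^{m}$ and $|z|\le t$, then $|\binom{z}{j}|\le(2t)^{j}$, and \eqref{eq:room} and \eqref{eq:rhoj} bound the sum by $C_{m}$. Hence there is $c_{m}>0$ such that $|\Psi_{z,\zeta}-\Psi|\le t$ on $\HH$ whenever $|z|,|\zeta|<c_{m}t$. By \eqref{eq:room} and Lemma~\ref{lem:contraction},
\[
F(z,\zeta)=U_{\Psi_{z,\zeta}}
\]
is a contraction of $L^{2}(\R_{+}^{d})$ on this bidisc. Its matrix elements between products of exponentials are holomorphic in $(z,\zeta)$. These products span a dense subspace and $F$ is uniformly bounded, so $F$ is a holomorphic operator-valued function. For $c_{m}t\ge4m$, Cauchy's estimates give
\begin{equation}
\|\partial_{z}^{a}\partial_{\zeta}^{b}F(z,\zeta)\|_{2}\le C_{m}t^{-a-b}\qquad(|z|\le2m,\ |\zeta|\le1,\ a+b\le m+1).\label{eq:cauchy}
\end{equation}

By \eqref{eq:newton}, $F(k,1)=T^{k}V^{N}$ for $k=0,\dots,m$. Also $F(z,0)=P_{z/2}V^{N}$ for $0\le z\le2m$. Writing $m$th differences as integrals of $m$th derivatives, we obtain
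\begin{align*}
(T-I)^{m}V^{N}&=\int_{[0,1]^{m}}(\partial_{z}^{m}F)(u_{1}+\dots+u_{m},\,1)\dd u,\\
(P_{s}-I)^{m}V^{N}&=(2s)^{m}\int_{[0,1]^{m}}(\partial_{z}^{m}F)\bigl(2s(u_{1}+\dots+u_{m}),\,0\bigr)\dd u.
\end{align*}
By \eqref{eq:cauchy}, each integrand has norm at most $C_{m}t^{-m}$, and the two integrands differ in norm by at most $C_{m}t^{-m-1}$. This proves \eqref{eq:l2a} and \eqref{eq:l2b}.
\end{proof}

Direct interpolation of \eqref{eq:l2a} with the trivial bounds in $L^{1}$ and $L^{\infty}$ loses part of the exponent. The loss can be recovered because \eqref{eq:l2a} holds for every order. We use the identity behind Marchaud's inequality \cite[Ch.~2]{DeVoreLorentz1993}. A related interpolation theorem for the powers of a single operator is due to Blunck \cite{Blunck2001}.

\begin{lemma}[Extrapolation to $L^{r}$]\label{lem:lr}
Let $1<r<\infty$, let $V\in\{S,T\}$, and let $W=T$ or $W=P_{s}$ with $0\le s\le1$. In every dimension,
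\[
\|(I-W)^{m}V^{N}\|_{r}\le C_{r,m}N^{-m}\qquad(m,N\in\N).
\]
\end{lemma}

\begin{proof}
Put $A_{k}(j)=\|(I-W^{2^{j}})^{k}V^{N}\|_{r}$ for $k\in\N$ and $j\in\N_{0}$. Since $I-W^{2^{j}}=(\sum_{i<2^{j}}W^{i})(I-W)$, estimate \eqref{eq:l2a} implies
\[
\|(I-W^{2^{j}})^{M}V^{N}\|_{2}\le C_{M}\min\{1,2^{j}/N\}^{M}\qquad(M\in\N).
\]
The same operator has norm at most $2^{M}$ on $L^{1}$ and on $L^{\infty}$. Let $\theta=2\min\{1/r,1-1/r\}$, and choose $M>m$ with $M\theta\ge m+1/2$. By the Riesz--Thorin theorem, the bound
\begin{equation}
A_{k}(j)\le C_{r,m}\min\{1,2^{j}/N\}^{m+1/2}\qquad(j\in\N_{0})\label{eq:Ak}
\end{equation}
holds for $k=M$. The polynomial identity
\[
(1-z)^{k}=2^{-k}(1-z^{2})^{k}+\frac{1}{2}\sum_{i=0}^{k-1}\Bigl(\frac{1+z}{2}\Bigr)^{i}(1-z)^{k+1},
\]
applied to the contraction $W^{2^{j}}$, gives $A_{k}(j)\le2^{-k}A_{k}(j+1)+\frac{k}{2}A_{k+1}(j)$. Since $A_{k}\le2^{k}$, iteration yields
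\[
A_{k}(j)\le\frac{k}{2}\sum_{i=0}^{\infty}2^{-ki}A_{k+1}(j+i).
\]
If $k\ge m+1$, then $\sum_{i}2^{-ki}2^{(m+1/2)i}$ converges, so \eqref{eq:Ak} for $k+1$ implies \eqref{eq:Ak} for $k$. Thus \eqref{eq:Ak} holds for $k=m+1$. One more step gives
\[
A_{m}(0)\le C_{r,m}\sum_{i=0}^{\infty}2^{-mi}\min\{1,2^{i}/N\}^{m+1/2}\le C_{r,m}N^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
We may take $n=1$. Let $V\in\{S,T\}$ and $0\le s\le1$. We claim that, for some $\delta=\delta(p)>0$,
\[
\|E_{m,s}V^{N}\|_{p}\le C_{p,m}N^{-m-\delta}\qquad(N\in\N).
\]
For $p=2$, this is \eqref{eq:l2b}. Otherwise, choose $r\in(1,\infty)$ such that $p$ lies strictly between $2$ and $r$. Lemma~\ref{lem:lr} gives $\|E_{m,s}V^{N}\|_{r}\le C_{r,m}N^{-m}$, and interpolation with \eqref{eq:l2b} proves the claim.

Since also $\|E_{m,s}\|_{p}\le2^{m}+4^{m}$, Lemma~\ref{lem:sum} yields
\[
\|(I-P_{s})^{m}f-(2s)^{m}(I-T)^{m}f\|_{p}\le C_{p,m}\|(I-V)^{m}f\|_{p}.
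\]
Taking $V=T$ and the supremum over $s\in[0,1]$ gives the lower bound of the theorem. Taking $V=S$ and $s=1/2$ gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Let $\psi=\sqrt{f}$. Jensen's inequality gives $\K_{n}f\ge(\K_{n}\psi)^{2}$. Since $f$ and $\K_{n}f$ are probability densities and $\|\psi\|_{2}=1$,
\[
\|\K_{n}f-f\|_{1}=2\int(f-\K_{n}f)_{+}\le2\int\bigl(\psi^{2}-(\K_{n}\psi)^{2}\bigr)_{+}\le4\|\psi-\K_{n}\psi\|_{2}.
\]
Now apply Theorem~\ref{thm:lp} with $p=2$ and $m=1$. Plancherel's theorem and the inequality $1-e^{-u}\le\sqrt{u}$ give $\Omega(\psi,t)_{2}\le\frac12\sqrt{t}\,\|\nabla\psi^{\sharp}\|_{2}$, which proves the second bound.
\end{proof}

\subsection{Proofs for total variation}

In $L^{1}$ we need pointwise estimates for the kernels. For $a>0$ and $x,y\ge0$, put
\[
G_{a}^{y}(x)=\frac{1}{1+\sqrt{y}}\exp\bigl(-a(\sqrt{x}-\sqrt{y})^{2}\bigr).
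\]
The substitution $x=u^{2}$ shows that $\int_{0}^{\infty}G_{a}^{y}\le C_{a}$. For $0<a'<a$, Young's inequality gives
\begin{equation}
G_{a}^{y}(x')\le\exp\bigl(C_{a,a'}(\sqrt{x}-\sqrt{x'})^{2}\bigr)\,G_{a'}^{y}(x).\label{eq:shift}
\end{equation}

\begin{lemma}[Univariate kernel estimates]\label{lem:pointwise}
Let $d=1$. For $k\in\N_{0}$ and $y\ge0$,
\begin{equation}
b_{k}\le CG_{1}^{k},\qquad c\,G_{9/8}^{y}\le p_{1}(\cdot,y)\le CG_{7/8}^{y}.\label{eq:gauss}
\end{equation}
Let $\Gamma=p_{1}(\cdot,y)$, or let $\Gamma=b_{k}$ and $y=k$. Then
\begin{equation}
|\Gamma^{(r)}(x)|\le C_{r}(1+x)^{-r/2}G_{13/16}^{y}(x),\qquad\|L^{r}\Gamma\|_{1}\le C_{r}\qquad(r\in\N).\label{eq:derivatives}
\end{equation}
There is an absolute constant $\beta_{*}\in(0,1]$ such that, for $0<\beta\le\beta_{*}$ and $u(x)=\Gamma(\beta x)$,
\begin{equation}
|(Tu)(x)-(Su)(x)|\le C\beta^{2}G_{3/4}^{y}(\beta x).\label{eq:voronovskaya}
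\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$, the inequality $\log\sqrt{x/k}\le\sqrt{x/k}-1$ gives $b_{k}(x)\le b_{k}(k)e^{-(\sqrt{x}-\sqrt{k})^{2}}$. Stirling's formula then proves the first bound in \eqref{eq:gauss}; the case $k=0$ is immediate.

The function $e^{-z}I_{0}(z)$ is comparable to $(1+z)^{-1/2}$ on $\R_{+}$. Hence $p_{1}(x,y)$ is comparable to $(1+\sqrt{xy})^{-1/2}e^{-\sigma^{2}}$, where $\sigma=|\sqrt{x}-\sqrt{y}|$. The remaining bounds in \eqref{eq:gauss} follow from
\[
\frac{1+y}{4(1+\sigma)^{2}}\le1+\sqrt{xy}\le(1+y)(1+\sigma).
\]
For the left inequality, consider separately the cases $\sqrt{y}\ge2\sigma$ and $\sqrt{y}<2\sigma$.

For both choices of $\Gamma$, the function $e^{z}\Gamma(z)$ is entire with nonnegative Taylor coefficients. Therefore $|\Gamma(z)|\le e^{|z|-\re z}\,\Gamma(|z|)$. On the circle $|z-x|=\sqrt{1+x}$, both $|z|-\re z$ and $|\sqrt{|z|}-\sqrt{x}|$ are bounded by an absolute constant. Cauchy's estimate, \eqref{eq:gauss} and \eqref{eq:shift} now give the first bound in \eqref{eq:derivatives}. The second follows because $L^{r}$ is a linear combination of the operators $x^{i}\partial^{r+i}$ with $0\le i\le r$.

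For \eqref{eq:voronovskaya}, write $(Tu)(x)=\E u(Y_{1})$ and $(Su)(x)=\E u(Y_{2})$. Here $Y_{1}$ is the sum of independent Poisson$(x)$ and uniform $[0,1]$ variables, and $Y_{2}=|\sqrt{x}+\eta/\sqrt{2}|^{2}$ as in \eqref{eq:P}. Direct calculation gives
\begin{gather*}
\E(Y_{i}-x)=\tfrac12,\qquad|\E(Y_{i}-x)^{3}|\le C(1+x)\qquad(i=1,2),\\
\E(Y_{1}-x)^{2}=x+\tfrac13,\qquad\E(Y_{2}-x)^{2}=x+\tfrac12.
\end{gather*}
Expand $u$ to third order at $x$. By \eqref{eq:derivatives} and the inequality $\beta(1+x)\le1+\beta x$, the expectations of the two Taylor polynomials differ by at most
\[
C|u''(x)|+C(1+x)|u'''(x)|\le C\beta^{2}G_{3/4}^{y}(\beta x).
\]

To bound the remainders, put $\delta_{i}=|\sqrt{Y_{i}}-\sqrt{x}|$. Then $\E\exp(\delta_{i}^{2}/4)\le C$, uniformly in $x$. For $i=2$, this holds because $\delta_{2}\le|\eta|$. For $i=1$, it follows from \eqref{eq:gauss} and the bound $\sum_{k}G_{1/2}^{k}(x)\le C$. For $x'$ between $x$ and $Y_{i}$,
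\[
|Y_{i}-x|\le C(1+\delta_{i})^{2}\sqrt{1+x},\qquad1+\beta x\le C(1+\delta_{i})^{2}(1+\beta x').
\]
By \eqref{eq:derivatives} and \eqref{eq:shift}, it follows that
\[
|Y_{i}-x|^{4}\,|u^{(4)}(x')|\le C(1+\delta_{i})^{12}e^{C\beta\delta_{i}^{2}}\,\frac{\beta^{4}(1+x)^{2}}{(1+\beta x)^{2}}\,G_{3/4}^{y}(\beta x).
\]
The fraction is at most $\beta^{2}$. If $\beta_{*}$ is small enough, the random factor has bounded expectation, and \eqref{eq:voronovskaya} follows.
\end{proof}

The lift $b_{k}^{\sharp}$ is a Schwartz function, and $L$ is closed. By \eqref{eq:derivatives}, every absolutely summable combination of products of Erlang densities with a fixed rate therefore belongs to the $L^{1}$ domain of each power of $L$, and $L$ may be applied term by term. By \eqref{eq:iterates}, this includes $T^{N}f$ for $N\ge1$ and $f\in L^{1}$.

\begin{lemma}[Estimates in $L^{1}$]\label{lem:l1}
For all $d\in\N$ and $N\ge2$,
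\begin{align}
\|(T-S)S^{N}\|_{1}&\le C\sqrt{d}\,N^{-2},\label{eq:l1a}\\
\|(T-I-\tfrac12L)T^{N}\|_{1}&\le Cd\,N^{-2}.\label{eq:l1b}
\end{align}
\end{lemma}

\begin{proof}
The $L^{1}$ norm of an integral operator is at most the supremum over $y$ of the $L^{1}(\mathrm{d}x)$ norm of its kernel. We estimate the kernels first for $d=1$, and then take products.

For \eqref{eq:l1a}, we may assume that $\beta=2/N\le\beta_{*}$, since the left side is at most $2$. Fix $y\ge0$, and let
\[
\gamma(x)=p_{N/2}(x,y)=\beta p_{1}(\beta x,\beta y).
\]
By \eqref{eq:voronovskaya}, $|T\gamma-S\gamma|(x)\le C\beta^{3}G_{3/4}^{\beta y}(\beta x)$. Since $S\gamma=p_{(N+1)/2}(\cdot,y)$ and $\beta/2\le2/(N+1)\le\beta$, the lower bound in \eqref{eq:gauss} gives $(S\gamma)(x)\ge c\beta G_{9/8}^{\beta y}(\beta x)$. Hence
\[
\bigl\|\sqrt{T\gamma}-\sqrt{S\gamma}\bigr\|_{2}^{2}\le\int\frac{(T\gamma-S\gamma)^{2}}{S\gamma}\le C\beta^{5}\int_{0}^{\infty}G_{3/8}^{\beta y}(\beta x)\dd x\le C\beta^{4}.
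\]
The squared Hellinger distance is subadditive over products, and $\|g-h\|_{1}\le2\|\sqrt{g}-\sqrt{h}\|_{2}$ for probability densities $g,h$. In dimension $d$, the kernels of $TS^{N}$ and $S^{N+1}$ therefore differ by at most $C\sqrt{d}\,\beta^{2}$ in $L^{1}(\mathrm{d}x)$. This is \eqref{eq:l1a}.

Taylor's formula for the semigroup gives $\|(S-I-\frac12L)g\|_{1}\le\frac18\|L^{2}g\|_{1}$ on the domain of $L^{2}$. For \eqref{eq:l1b}, it is thus enough to prove that
\begin{equation}
\|(T-S)T^{N}\|_{1}\le Cd\,N^{-2},\qquad\|L^{2}T^{N}\|_{1}\le Cd\,N^{-2}.\label{eq:two}
\end{equation}
For $d=1$, the first bound follows from \eqref{eq:iterates} and from \eqref{eq:voronovskaya} with $\Gamma=b_{k}$; it is trivial if $\beta_{N}>\beta_{*}$. For general $d$, the operators $T^{N+1}$ and $ST^{N}$ are tensor powers of univariate contractions, and we replace one factor at a time.

For the second bound, we first show that the densities $\gamma=\gamma_{N,y}$ satisfy
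\begin{equation}
\int_{0}^{\infty}\frac{(L\gamma)^{2}}{\gamma}\le CN^{-2}.\label{eq:chi}
\end{equation}
After dilation, this amounts to $\int(Lg)^{2}/g\le C$ for $g=\sum_{k}a_{k}b_{k}$, where $a_{k}=a_{k}(y)$. By the Cauchy--Schwarz inequality,
\[
\int\frac{(Lg)^{2}}{g}\le\int\frac{(a_{0}Lb_{0}+a_{1}Lb_{1})^{2}}{a_{0}b_{0}+a_{1}b_{1}}+\sum_{k\ge2}a_{k}\int\frac{(Lb_{k})^{2}}{b_{k}}.
\]
We have $Lb_{k}=((x-k)^{2}/x-1)b_{k}$. For $k\ge2$, the moments of the gamma distribution give
\[
\int_{0}^{\infty}\frac{(x-k)^{4}}{x^{2}}\,b_{k}(x)\dd x=\frac{1}{k(k-1)}\int_{0}^{\infty}(x-k)^{4}\,b_{k-2}(x)\dd x\le C,
\]
so the sum is bounded. The corresponding integral diverges for $k=1$, which is why that term has been grouped with $k=0$. Their joint contribution is at most
\[
C\int_{0}^{\infty}\frac{a_{0}^{2}+a_{1}^{2}}{a_{0}+a_{1}x}(1+x)^{4}e^{-x}\dd x\le C+Ca_{1}\log\frac{a_{0}+a_{1}}{a_{0}}\le C,
\]
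by \eqref{eq:a0a1}. This proves \eqref{eq:chi}.

Now fix $y\in\R_{+}^{d}$, and put $\gamma_{j}=\gamma_{N,y_{j}}$. Let $X_{1},\dots,X_{d}$ be independent with densities $\gamma_{1},\dots,\gamma_{d}$, and let $\xi_{j}=(L\gamma_{j}/\gamma_{j})(X_{j})$. Then $\E\xi_{j}=\int L\gamma_{j}=0$, and $\E\xi_{j}^{2}\le CN^{-2}$ by \eqref{eq:chi}. Also $\|L^{2}\gamma_{j}\|_{1}\le CN^{-2}$ by \eqref{eq:derivatives}. Since $\sum_{i\ne j}\xi_{i}\xi_{j}=(\sum_{j}\xi_{j})^{2}-\sum_{j}\xi_{j}^{2}$,
\begin{align*}
\|L^{2}(\gamma_{1}\otimes\dots\otimes\gamma_{d})\|_{1}&\le\sum_{j}\|L^{2}\gamma_{j}\|_{1}+\E\Bigl|\sum_{i\ne j}\xi_{i}\xi_{j}\Bigr|\\
&\le\sum_{j}\|L^{2}\gamma_{j}\|_{1}+2\sum_{j}\E\xi_{j}^{2}\le Cd\,N^{-2}.
\end{align*}
This completes the proof of \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Take $n=1$. By \eqref{eq:l1a},
\[
\sum_{N\ge0}\|(T-S)S^{N}\|_{1}\le4+\sum_{N\ge2}\min\{2,C\sqrt{d}\,N^{-2}\}\le Cd^{1/4}.
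\]
Lemma~\ref{lem:sum} gives $\|Tf-Sf\|_{1}\le Cd^{1/4}\|f-Sf\|_{1}$, and the upper bound follows.

For the lower bound, put $\varepsilon=\|Tf-f\|_{1}$ and $D_{N}=(T-I-\frac12L)T^{N}$. Then $D_{M}-D_{M+1}=D_{M}(I-T)$, and $\|D_{M}\|_{1}\to0$ by \eqref{eq:l1b}. For $N\ge2$, it follows that
\[
\|D_{N}f\|_{1}\le\varepsilon\sum_{M\ge N}\|D_{M}\|_{1}\le\frac{Cd}{N}\,\varepsilon.
\]
The function $g=T^{N}f$ therefore satisfies
\[
\|f-g\|_{1}\le N\varepsilon,\qquad\|Lg\|_{1}\le2\|(T-I)g\|_{1}+2\|D_{N}f\|_{1}\le(2+Cd/N)\varepsilon.
\]
Choosing $N=\lceil\sqrt{d}\,\rceil+1$ in \eqref{eq:Kfunctional} gives $\Omega(f,1)_{1}\le C\sqrt{d}\,\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By dilation, we may take $n=1$. Under the density $e_{w}^{\otimes k}$ with $w>0$, the average of the $k$ coordinates has mean $w$ and variance $w^{2}/k$. We also use the fact that two densities are at $L^{1}$ distance at least one if some set has mass at least $3/4$ under the first and at most $1/4$ under the second.

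\emph{Construction of $f_{1}$.} We average along an orbit of $T$. Let $w_{0}=1$ and $w_{i+1}=\Phi(w_{i})$, so that $1/2\le w_{i+1}-w_{i}\le7/12$. Put $M=\lfloor\sqrt{d}/16\rfloor-1$, which is positive for large $d$, and let
\[
f_{1}=\frac{1}{M}\sum_{i=0}^{M-1}e_{w_{i}}^{\otimes d}.
\]
By Proposition~\ref{prop:exp}, the sum for $Tf_{1}-f_{1}$ telescopes. Thus $\|Tf_{1}-f_{1}\|_{1}\le2/M\le Cd^{-1/2}$.

Let $B$ be the set of points whose coordinate average is at distance less than $1/8$ from $\{w_{0},w_{1},\dots\}$. The components of $P_{1/4}f_{1}$ have means $w_{i}+1/4\le M+1$, and these are at distance at least $1/4$ from every $w_{j}$. By Chebyshev's inequality, both $\int_{B^{c}}f_{1}$ and $\int_{B}P_{1/4}f_{1}$ are at most $64(M+1)^{2}/d\le1/4$. Hence $\Omega(f_{1},1)_{1}\ge1$.

\emph{Construction of $f_{2}$.} We average along an orbit of $(P_{t})$. Let $d_{1}=\lfloor d/2\rfloor$ and $d_{2}=d-d_{1}$. For a real number $M\ge1$, let
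\[
f_{2}=\frac{1}{M}\int_{M}^{2M}e_{w}^{\otimes d_{1}}\otimes e_{w+4M}^{\otimes d_{2}}\dd w.
\]
The operator $P_{s}$ shifts the interval of integration by $s$, so $\Omega(f_{2},1)_{1}\le2/M$.

Let $D(x)$ be the average of the last $d_{2}$ coordinates minus the average of the first $d_{1}$. Under each component of $f_{2}$, the mean of $D$ is $4M$. Under the corresponding component of $Tf_{2}$, Proposition~\ref{prop:exp} shows that its mean is
\[
\Phi(w+4M)-\Phi(w)=4M+\rho(w+4M)-\rho(w)\le4M+\frac{1}{60M}-\frac{1}{26M}\le4M-\frac{1}{50M}.
\]
In both cases its variance is at most $CM^{2}/d$. Put $B=\{x:|D(x)-4M|<1/(100M)\}$. By Chebyshev's inequality, both $\int_{B^{c}}f_{2}$ and $\int_{B}Tf_{2}$ are at most $CM^{4}/d$. Choose $M=cd^{1/4}$, with $c$ so small that this is at most $1/4$. For large $d$ we have $M\ge1$, and then $\|Tf_{2}-f_{2}\|_{1}\ge1$.
\end{proof}

\subsection{Proofs for convergence rates}

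\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By Theorems~\ref{thm:lp} and~\ref{thm:l1} and the monotonicity of $\Omega$ in $t$, the relation $\|\K_{n}f-f\|_{p}=O(n^{-\alpha/2})$ is equivalent to
\[
\|e^{t\Delta}f^{\sharp}-f^{\sharp}\|_{p}=O(t^{\alpha/2})\qquad(t\downarrow0).
\]
The approximation classes of the heat semigroup are classical \cite[Ch.~4]{ButzerBerens1967}. For $0<\alpha<2$, the last relation characterizes $B_{p,\infty}^{\alpha}$. For $\alpha=2$, it says that $\Delta f^{\sharp}\in L^{p}$ when $p>1$, and that $\Delta f^{\sharp}$ is a measure of finite total variation when $p=1$. For $1<p<\infty$, the Calderón--Zygmund inequality \cite[Ch.~III]{Stein1970} shows that $f^{\sharp},\Delta f^{\sharp}\in L^{p}$ if and only if $f^{\sharp}\in W^{2,p}$. This proves (i) and (ii).

The semigroup property gives $\Omega(f,1)_{p}\le n\,\Omega(f,1/n)_{p}$. If the infimum in (iii) is zero, the lower bounds in the two theorems therefore give $\Omega(f,1)_{p}=0$. Then $f=P_{t}f$ for every $t$. Hölder's inequality shows that $\|P_{t}f\|_{\infty}\to0$ as $t\to\infty$, so $f=0$.
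\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
The first claim follows from Remark~\ref{rem:finite}. For the second, fix an integer $m\ge2$ and put $a'=a(1-1/m)<1$. In this proof, constants may depend on $f$, $d$, $a$ and $m$.

For $i\in\N_{0}$, choose a finite Erlang mixture $g_{i}$ with rate $2^{i}$ such that $\|f-g_{i}\|_{1}\le C2^{-ia}$, and let $h_{i}=g_{i+1}-g_{i}$. Then $\|h_{i}\|_{1}\le C2^{-ia}$, and $\|L^{m}h_{i}\|_{1}\le C2^{im}$ by \eqref{eq:derivatives}. The generator of a contraction semigroup satisfies $\|Lh\|^{2}\le4\|h\|\,\|L^{2}h\|$ on the domain of $L^{2}$ \cite{KallmanRota1970}. Hence the sequence $k\mapsto2^{k^{2}}\|L^{k}h_{i}\|_{1}$ is log-convex, and
\[
\|Lh_{i}\|_{1}\le C\|h_{i}\|_{1}^{1-1/m}\|L^{m}h_{i}\|_{1}^{1/m}\le C2^{i(1-a')}.
\]
Summing gives $\|Lg_{i}\|_{1}\le C2^{i(1-a')}$. By \eqref{eq:Kfunctional}, $\Omega(f,2^{-i})_{1}\le C2^{-ia'}$. Theorem~\ref{thm:l1} now yields $\|\K_{n}f-f\|_{1}=O(n^{-a'})$. Since $m$ was arbitrary, the proof is complete.
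\end{proof}

\end{document}
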